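# Short Proofs of Stability in Single-Peaked Resource Selection Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the single-peaked Resource Selection Game, red and blue agents each choose one accessible resource and would like a fraction $\Lambda$ of its users to have their own color. Zeiler proved two main convergence theorems for this game. Impact-blind agents converge on every graph of maximum resource degree $\Delta$, provided that utilities are linear on both sides of the peak and $\Lambda\ge \Delta(\Delta-2)/(\Delta^2-\Delta-1)$. Impact-aware agents converge on binary trees, provided that $\Lambda\le 1/2$.

We prove each theorem in three short steps by examining one resource in a hypothetical cycle of improving moves. For the first theorem we take the resource with the largest red fraction, and we need neither a potential function nor linearity. For the second we take a leaf, and the argument covers all forests with $\Delta\le3$.

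# 1 Introduction

People who choose a school or another shared facility often care about who else uses it. The Resource Selection Game with heterogeneous agents models this by giving each agent a color and letting it judge a resource by the fraction of users of that color. With single-peaked utilities, the ideal fraction lies strictly between $0$ and $1$.

Every move changes the utility of other agents, so selfish moves may continue forever. Zeiler [Zei25] found sharp conditions on the peak that rule this out, with one main theorem for each of two kinds of agents. We give simpler proofs of both.

## 1.1 Related Work

Gadea Harder, Krogmann, Lenzner and Skopalik [Gad+23] introduced the game with monotone utilities, together with the distinction between impact-blind and impact-aware agents. They prove convergence for impact-blind agents by calculating how a move changes the social welfare. Zeiler's impact-blind proof extends this calculation, which is why it assumes linearity. Gadea Harder et al. also construct one equilibrium greedily, fixing resources in order of decreasing red fraction [Gad+23, Algorithm 1]. That algorithm is the closest precursor of our first proof, although it does not concern arbitrary sequences of moves.

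Alimi et al. [Ali+26] recently showed that a sum of logarithms of multinomial coefficients, the *entropy potential*, proves convergence when all utilities are monotone in the same-color fraction, in the same direction. It is the simplest earlier tool we know for these games. We compare it with our approach in Section 1.3.

The general techniques we use are well established. Extremal and lexicographic arguments are standard for load balancing and bottleneck games [HKM13]. Brandt, Bullinger and Wilczynski [BBW22, Theorem 3.4] exclude cycles in single-peaked anonymous hedonic games by considering a smallest coalition that an agent leaves. Ackermann and Röglin [AR08] treat player-specific congestion games on trees by attaching one resource at a time. Our second proof counts the resources used by both colors. For $\Delta\le3$, this count is equivalent to the sum of majority sizes in [Gad+23, Lemma 4] and [Zei25, Lemma 3.17], and a similar count appears in [Zei25, Theorem 3.8].

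## 1.2 Model

We use the model of [Zei25]. A finite bipartite graph $G$ connects *agents*, each red or blue, to the *resources* they can access. A *strategy profile* assigns each agent to an adjacent resource. A resource is *mixed* if both colors use it. The *share* of an agent is the fraction of the users of its resource, itself included, that have its color.

**Definition 1.1 (Utility).** Fix a peak $\Lambda\in(0,1)$ and write $z^*=\Lambda(1-z)/(1-\Lambda)$. A *$p$-function* is a function $p$ on $[0,1]$ that is strictly increasing on $[0,\Lambda]$ and satisfies $p(0)=0$ and $p(z)=p(z^*)$ for $z>\Lambda$. It is *linear* if it is linear on $[0,\Lambda]$. An agent with share $z$ has utility $p(z)$.

In particular, $p(0)=p(1)=0$ and $p$ is positive on $(0,1)$.

Suppose that an agent with share $y$ moves to another accessible resource, its *target*. The move is

- *impact-blind improving* if the target is nonempty and $p(x)>p(y)$, where $x$ is the fraction of the agent's color at the target **before** the move;
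- *impact-aware improving* if $p(x)>p(y)$, where $x$ is the agent's share **after** the move.

A profile with no improving move of the respective kind is an *impact-blind equilibrium* (IBE) or an *impact-aware equilibrium* (IAE). The *finite improvement property* (IB-FIP or IA-FIP) holds if every sequence of such moves is finite. An equilibrium is then reached from every profile, whatever the order of moves.

Let $\Delta$ be the maximum degree of a resource. If $\Delta\le1$, no resource is ever mixed and no move is improving, so we assume $\Delta\ge2$. Binary trees have $\Delta\le3$. We write
$$L_\Delta=\frac{\Delta(\Delta-2)}{\Delta^2-\Delta-1}.$$

## 1.3 Our Contribution

The table compares Zeiler's two main theorems and their proofs with ours.

| Result | In [Zei25] | Here |
|---|---|---|
| IB-FIP for $\Lambda\ge L_\Delta$ | Theorem 3.5: all graphs, linear $p$ | Theorem 3.1: all graphs, all $p$-functions |
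| Method | A lexicographic potential with $\Delta+3$ entries, five cases and a welfare calculation | Take the largest red fraction |
| IA-FIP for $\Lambda\le\frac12$ | Theorem 3.13: binary trees | Theorem 3.3: forests with $\Delta\le3$ |
| Method | Two ranges of $\Lambda$, a table of twelve moves, three lemmas on a state diagram and an induction | Count mixed resources and take a leaf |

Both proofs rely only on the definitions and the elementary observations in Section 2. Theorem 3.1 also answers Zeiler's question of whether linearity is needed.

One could shorten Zeiler's impact-blind proof by substituting the entropy potential for the social welfare. That route still needs Steps 1 and 3 of our proof, and then the potential and the computation of its change under a move. We replace the potential and this computation by the choice of a maximum. For the impact-aware theorem, the entropy potential fails when $\frac25<\Lambda\le\frac12$. The share changes $\frac13\to\frac12$ and $1\to\frac12$ are then both improving, and they move the potential in opposite directions (compare [Ali+26, Proposition 1(b)]).

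For completeness, we verify Zeiler's examples showing that both thresholds are tight. We also record that the entropy potential settles the case he left open, namely impact-aware agents on arbitrary graphs with $\Lambda\le1-L_\Delta$.

# 2 Preliminaries

We first need a rule for comparing two utilities. It is a form of [Zei25, Lemma 2.1].

**Lemma 2.1.** For $0\le x<y\le1$, the difference $p(y)-p(x)$ has the same sign as $\Lambda(1-y)-(1-\Lambda)x$.

*Proof.* For every $z$ we have $p(z)=p(\min\{z,z^*\})$, and this minimum lies in $[0,\Lambda]$. So $p(y)-p(x)$ has the sign of $\min\{y,y^*\}-\min\{x,x^*\}$. Since $y>x$ and $x^*>y^*$, this is the sign of $y^*-x$. Multiplying by $1-\Lambda$ gives the claim. ∎

There are finitely many profiles. Hence, if the FIP fails, there is an *improvement cycle*: a nonempty sequence of improving moves that returns to its initial profile. We regard the cycle as repeating forever. An agent that leaves a resource during the cycle must also join it during the cycle.

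# 3 Main Results

We treat impact-blind agents first and impact-aware agents second. In each setting we exclude improvement cycles and then check that the bound on $\Lambda$ is tight.

## 3.1 Impact-Blind Equilibria

The idea is that a resource cannot come down from the largest red fraction in a cycle. No red agent wants to leave it, and no blue agent wants to join it.

**Theorem 3.1.** On every graph, the IB-FIP holds for every $p$-function with peak $\Lambda\ge L_\Delta$.

*Proof.* Suppose there is an improvement cycle. Call a resource *active* if it is joined or left during the cycle.

**Step 1: Active resources are always mixed.** Agents join only mixed resources, because targets are nonempty and $p(0)=p(1)=0$. Departures cannot make a resource mixed, so a resource that is not mixed is never joined again. But every active resource is joined in each repetition of the cycle.

**Step 2: Some mover sees a fraction $x$ at its target that is at most its current share $y$.** Let $M$ be the largest red fraction that any active resource ever has in the cycle. Take an active resource $q$ at a moment when its red fraction is $M$, and consider the next move involving $q$. Just before this move, the other resource involved has some red fraction $M'\le M$. Since $q$ is mixed, a red arrival or a blue departure would raise its red fraction above $M$. So either a red agent leaves $q$, and $x=M'\le M=y$, or a blue agent joins $q$, and $x=1-M\le1-M'=y$.

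**Step 3: This move is not improving.** This is clear if $x=y$, so let $x<y$. Both resources are mixed. The mover's resource has at most $\Delta$ users. The target has at most $\Delta-1$, because the mover is adjacent to it but does not use it. Therefore
$$\Lambda(1-y)\;\ge\;\frac{\Lambda}{\Delta}\;\ge\;(1-\Lambda)\,\frac{\Delta-2}{\Delta-1}\;\ge\;(1-\Lambda)\,x,$$
where the middle inequality is a rearrangement of $\Lambda\ge L_\Delta$. Lemma 2.1 gives $p(y)\ge p(x)$, a contradiction. ∎

The example from [Zei25, Theorem 3.6] makes both outer inequalities in Step 3 tight.

**Proposition 3.2.** For every $d\ge3$ there is a tree with $\Delta=d$ that has no IBE when $\Lambda<L_d$.

*Proof.* Take two resources and one red agent adjacent to both. Attach to each resource one blue agent and $d-2$ red agents, all of degree one. In either profile, the agent of degree two has share $y=\frac{d-1}{d}$ and sees $x=\frac{d-2}{d-1}$ at the other resource. The assumption $\Lambda<L_d$ says that $\Lambda(1-y)<(1-\Lambda)x$, so $p(x)>p(y)$ by Lemma 2.1. ∎

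For $d=3$ this tree is binary, so we also recover Zeiler's threshold $L_3=\frac35$ for binary trees.

## 3.2 Impact-Aware Equilibria

Here we show that, in a cycle, the shares with which an agent arrives at resources differ from the shares with which it departs. This is impossible at a resource where nobody else comes or goes.

**Theorem 3.3.** On every forest with $\Delta\le3$, and in particular on every binary tree, the IA-FIP holds for every $p$-function with peak $\Lambda\le\frac12$.

*Proof.* Suppose there is an improvement cycle. Since $\Delta\le3$, the possible shares are the *low* pair $\{\frac13,\frac12\}$ and the *high* pair $\{\frac23,1\}$.

**Step 1: No agent moves from a low share to a high share.** Indeed, Lemma 2.1 and $\Lambda\le\frac12$ give
$$\min\{p(\tfrac13),p(\tfrac12)\}\;\ge\; p(\tfrac23)\;>\;p(1).$$

**Step 2: No agent arrives with a share with which it also departs.** An agent's share is low exactly if its resource is mixed but would not be mixed without it. So a move from high to low increases the number of mixed resources by one, while a move within a pair leaves it unchanged. By Step 1 this number never decreases, so it is constant along the cycle. Every move of the cycle therefore goes from the strictly worse member of a pair to the strictly better one. As the pairs are disjoint, the claim follows.

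**Step 3: Some agent does arrive and depart with the same share.** Consider the edges $\{a,q\}$ such that agent $a$ joins resource $q$ during the cycle. They form a nonempty forest, which has a leaf. An agent that moves must return to where it started, so it joins at least two resources. Hence the leaf is a resource $q$, and only one agent $a$ ever joins or leaves $q$. The other users of $q$ never change, so $a$ departs from $q$ with the share with which it arrived. This contradicts Step 2. ∎

Tightness follows from the tree in [Zei25, Lemma 3.14]. That lemma is stated for $\Lambda\ge\frac12$, but the endpoint belongs to the convergent range and must be excluded.

**Proposition 3.4.** There is a binary tree that has no IAE when $\Lambda>\frac12$.

*Proof.* Take a path $q_1',b_1,q_1,a,q_2,b_2,q_2'$, where $a$ is a red agent, $b_1$ and $b_2$ are blue agents, and the other vertices are resources. Attach one blue agent to each $q_i$ and two red agents to each $q_i'$, all of degree one. Rooted at $a$, this is a binary tree.

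By Lemma 2.1, both $p(\frac12)$ and $p(\frac23)$ exceed $p(\frac13)>0$. Agent $b_i$ gets utility $p(\frac13)$ at $q_i'$. At $q_i$ it gets $p(\frac23)$ if $a$ is there and $0$ otherwise. In an IAE, therefore, $b_i$ uses $q_i$ exactly if $a$ does. But then $a$ has share $\frac13$ and can obtain share $\frac12$ by moving. ∎

We close with the case left open in [Zei25]. It is not needed for the theorems above, and it is a direct application of the potential of Alimi et al. [Ali+26], which we write as a product.

**Proposition 3.5.** On every graph, the IA-FIP holds for every $p$-function with peak $\Lambda\le1-L_\Delta=\frac{\Delta-1}{\Delta^2-\Delta-1}$.

*Proof.* Any two possible shares $x<y$ satisfy $x\ge\frac1\Delta$ and $y\ge\min\{\frac2\Delta,\frac1{\Delta-1}\}=\frac1{\Delta-1}$. With the assumption on $\Lambda$, this gives
$$\Lambda(1-y)\;\le\;\Lambda\,\frac{\Delta-2}{\Delta-1}\;\le\;\frac{1-\Lambda}{\Delta}\;\le\;(1-\Lambda)\,x .$$
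By Lemma 2.1, $p(y)\le p(x)$. So every improving move strictly lowers the mover's share.

Let $r_q$ and $b_q$ be the numbers of red and blue users of $q$. Since $\binom{m-1}{c-1}=\frac cm\binom mc$, a move from share $y$ to share $x<y$ multiplies $\prod_q\binom{r_q+b_q}{r_q}$ by $y/x>1$. Hence no profile repeats. ∎

# 4 Conclusions & Outlook

Each of Zeiler's two main theorems follows from examining one resource in an improvement cycle: the reddest one for impact-blind agents, and a leaf for impact-aware agents. Neither proof compares the utilities of different agents. Theorems 3.1 and 3.3 therefore hold, with the same proofs, when each agent has its own $p$-function, as long as every peak lies in the stated range.

Like the original theorems, ours assert termination without a bound on the number of moves. It would be interesting to determine the length of the longest improving sequence in each setting.
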